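# NONCONVEX CONIC S-PROCEDURE AND CONSTRAINED DISSIPATIVITY BY FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless S-procedure is obtained for feedback design over all causal controllers. The plant is linear, discrete-time and partially observed. The specification requires finitely many integral quadratic forms to lie, with a margin, in a closed cone, for all bounded disturbances of large energy. The cone need not be convex and the forms may have any sign. We prove that if some causal controller of finite gain meets the specification, then so does a finite bank of linear filters and probing pulses, switched by a finite automaton a logarithmic number of times. The role of Lagrange multipliers is taken by the normals of a nonconvex cone, each normal defining one linear design problem. In particular, this gives an exact criterion for achieving any finite family of constrained dissipativity properties by feedback. Constant multipliers are shown to be insufficient.

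**Keywords.** S-procedure, constrained dissipativity, integral quadratic constraint, output feedback, switching control, approachability.

## 1 Introduction

A frequency domain inequality on a finite range is equivalent to a linear matrix inequality [1]. It is also equivalent to *constrained dissipativity*, that is, to a dissipation inequality along the trajectories that satisfy a matrix integral constraint [2]. Fradkov [3] derived the second equivalence from an S-procedure with conic constraints, and proposed that procedure as a tool for both analysis and design. As in [4, 5], it is lossless because time shifts make the joint range of the quadratic forms convex.

That argument concerns a given linear system. In design the controller is free, and it may remember its whole past. The closed loop then need not be shift invariant, and its range need not be convex. It is therefore unclear what feedback can achieve, and which controllers need to be considered.

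The closest results treat special specifications or special controllers. Iwasaki and Hara [6] design linear controllers for several finite frequency specifications. Khargonekar and Poolla [7] showed that nonlinear controllers do not improve a single $H_\infty$ norm. Savkin and Petersen [8] proved a similar result for stabilization under scalar integral constraints by nonlinear time-invariant controllers. Minimax adaptive control [9] uses running quadratic sums to meet one gain bound for each of finitely many models.

This paper treats arbitrary conic specifications and arbitrary causal controllers. Theorem 1 gives an exact criterion in terms of linear design problems, and shows that one finite architecture can replace every other controller.

The geometric ideas come from repeated games with vector payoffs. Steering along the normal at a nearest point is due to Blackwell [10], and the converse for nonconvex sets is due to Hou and Spinat [11]. Markov games are treated in [12]. Partial observation is treated in [13], from which we borrow the use of set-valued payoffs. These theorems do not apply directly here, since the plant has continuous dynamics, the control is unbounded, and the replacing controller must consist of linear pieces.

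Section 2 contains the S-procedure. Section 3 applies it to constrained dissipativity.

*Notation.* Signals are real vector sequences on $\mathbb Z$. The norm of $\ell_2$ is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum over times and coordinates. The subspace $\ell_2^+$ consists of signals vanishing for $t<0$, and $T_k$ is the delay by $k$ steps. A *filter* is a causal stable system with a real rational transfer matrix. The adjoint is denoted by $\dagger$, and $B(r)$ is the closed ball of radius $r$ about $0$. Cones contain $0$ and are not assumed convex.

A unit vector $\lambda$ is a *normal* of a closed set $Z$ if, for some $s\in Z$ and $r>0$, the point $s$ is nearest in $Z$ to $s+r\lambda$. The *asymptotic cone* $R^\infty$ of a nonempty set $R$ is the closed cone of all limits of $\gamma_jr_j$ with $r_j\in R$ and $\gamma_j\downarrow0$.

## 2 Nonconvex conic S-procedure

Let the disturbance be $w=(y,\eta)\in\ell_2^+$, where $y$ is measured and $\eta$ is hidden or absent. A *controller* is any map $v=\kappa(y)$ such that $v(t)=0$ for $t<0$ and $v(t)$ depends only on $y(0),\dots,y(t)$. Section 3 reduces state space plants to this setting.

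A *form* is a map into a Euclidean space whose components are
$$\frac1{2\pi}\int_{-\pi}^{\pi}\hat\zeta^\dagger\,\Pi(e^{j\omega})\,\hat\zeta\,d\omega,\qquad \zeta=(y,\eta,v),$$
with real rational symbols $\Pi$ that are bounded and Hermitian on the unit circle. Put
$$E=\|w\|^2+\|v\|^2,\qquad E_0=\|y\|^2+\|v\|^2.$$
Every form $G$ satisfies $|G|\le CE$, and its convolution kernel decays exponentially. It also has the shift property used in [3–5]. If $\zeta\in\ell_2$, and the signals $\zeta_k$ are bounded in $\ell_2$ and vanish before a fixed time, then $T_k\zeta_k\to0$ weakly, so
$$G(\zeta+T_k\zeta_k)=G(\zeta)+G(\zeta_k)+o(1),\qquad k\to\infty. \tag{1}$$

A scalar form $F$ is *negative in $\eta$* if $F(0,\eta,0)\le-\alpha\|\eta\|^2$ for some $\alpha>0$. In that case
$$F^\sharp(y,v)=\max_{\eta\in\ell_2}F(y,\eta,v)$$
is again a form, whose symbol is a Schur complement. The maximizing $\eta$ is a bounded linear function of $(y,v)$.

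Fix a form $G$ with values in $Y$ and a closed cone $\mathcal G\subset Y$.

**Definition 1.** A controller has *finite gain* at amplitude $a$ if, for some $c_1$, we have $\|\kappa(y)\|^2\le c_1(1+\|y\|^2)$ whenever $\|y\|_\infty\le a$. It *enforces* $\mathcal G$ at amplitude $a$ if, in addition, there are $\varepsilon_0,\beta>0$ such that
$$G(w,\kappa(y))+B(\varepsilon_0\|w\|^2)\subset\mathcal G\quad\text{whenever}\quad\|w\|_\infty\le a,\ \ \|w\|^2\ge\beta .$$

For a linear controller the restrictions on $w$ have no effect, since by (1) any disturbance can be scaled down and repeated. For a nonlinear controller they make the requirement one on average power.

**Definition 2.** A *switched controller* has a parameter $\theta>0$ and a finite set $X$ of modes, one of them initial. Each mode $\xi$ carries a filter $Q_\xi$ and a finitely supported *pulse* $p_\xi\in\ell_2^+$. Put $L_n=(1+\theta)^n$ and $t_0=0$. The $n$th *epoch* $[t_n,t_{n+1})$ ends as soon as the energy of $y$ in it reaches $\theta L_n$. With $y_n$ the restriction of $y$ to this epoch and $\xi_n$ its mode,
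$$v=\sum_n\Big(Q_{\xi_n}y_n+\sqrt{L_n}\;T_{t_n}p_{\xi_n}\Big). \tag{2}$$
The next mode is determined by $\xi_n$ and by the value of a fixed form at $(y_n,Q_{\xi_n}y_n)/\|y_n\|$.

Such a controller is causal and switches at most $\log(1+\|y\|^2)/\log(1+\theta)$ times.

Given $\varepsilon,c>0$ and $\tau_1,\dots,\tau_N\in Y$, define $F=(F_0,\dots,F_N)$ by
$$F_0=F_0^\sharp=\|v\|^2-c\|y\|^2,\qquad F_i=\langle\tau_i,G\rangle+\varepsilon E\quad(i\ge1). \tag{3}$$
Let $K\subset\mathbb R^{N+1}$ be the closure of $\{F(0,0,v):v\in\ell_2\}$. It is a convex cone by (1), and $|k|\le Ck_0$ on $K$. Hence $\mathcal S-K$ is closed for every closed set $\mathcal S\subset\{s:s_0\le0\}$.

Consider three statements.

**(A)** Some controller enforces $\mathcal G$ at some amplitude $a>0$.

**(B)** There are forms (3), a number $\alpha>0$ and a closed cone $\mathcal S\subset\{s\in\mathbb R^{N+1}:s_0\le0\}$ such that:

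- **(B1)** $F_1,\dots,F_N$ are negative in $\eta$;
- **(B2)** if $s\in\mathcal S$ and $\langle\tau_i,g\rangle\le s_i$ for all $i\ge1$, then $g\in\mathcal G$;
- **(B3)** for every normal $\lambda$ of $\mathcal S-K$ there is a filter $Q$ with
$$\langle\lambda,F^\sharp(y,Qy)\rangle\le-\alpha E_0(y,Qy)\quad\text{for all }y\in\ell_2 .$$

**(C)** Some switched controller enforces $\mathcal G$ at every amplitude.

For each multiplier $\lambda$, condition (B3) is a single frequency domain inequality for a linear controller. Different multipliers may use different controllers.

**Theorem 1.** *For every form $G$ and every closed cone $\mathcal G$, statements (A), (B) and (C) are equivalent. If*
$$\mathcal G-G(0,0,v)\subset\mathcal G\quad\text{for all }v\in\ell_2, \tag{4}$$
*then all pulses in (C) can be taken to be zero.*

The proof uses three lemmas. The first is a version of the classical $H_\infty$ alternative and rests on two standard facts [14]. Let $P_-$ denote restriction to $t<0$.

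- *Spectral factorization.* A symbol that is positive definite on the circle equals $W^\dagger W$, where $W$ and $W^{-1}$ are filters.
- *Nehari's theorem.* If $Z$ is real rational and bounded on the circle, and $\|P_-Z|_{\ell_2^+}\|<1$, then some filter $J$ makes the operator norm of $Z+J$ at most $1$.

**Lemma 1.** *Let $\Psi$ be a scalar form with $\Psi(0,0,v)\ge\varepsilon\|v\|^2$, where $\varepsilon>0$. Then at least one of the following holds.*

*(i) For every $\delta>0$ there is a filter $Q$ with $\Psi(w,Qy)\le\delta\|w\|^2$ for all $w\in\ell_2$.*

*(ii) There are $\mu>0$ and a finitely supported $w^0=(y^0,\eta^0)$ with $y^0\in\ell_2^+$ such that $\Psi(w^0,v)\ge\mu$ for all $v\in\ell_2^+$.*

*Proof.* Suppose (ii) fails. The infimum of $\Psi$ over $v\in\ell_2^+$ is a continuous quadratic function of $w$, so
$$\inf_{v\in\ell_2^+}\Psi(y,\eta,v)\le0\qquad(y\in\ell_2^+,\ \eta\in\ell_2). \tag{5}$$
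Take $y=0$ and shift $\eta$ into the remote past. The cross term, as a functional of $v\in\ell_2^+$, tends to zero in norm. Thus $\Psi(0,\eta,0)\le0$.

Consequently $\Phi=\Psi-\delta\|\eta\|^2$ is uniformly concave in $\eta$ and uniformly convex in $v$. For fixed $y\in\ell_2^+$ it has a saddle point on $\ell_2\times\ell_2^+$, and (5) gives $\inf_{v\in\ell_2^+}\Phi^\sharp(y,v)\le0$.

Since $\Phi^\sharp(0,v)\ge\varepsilon\|v\|^2$, factorization and completion of the square give
$$\Phi^\sharp(y,v)=\|Wv+Zy\|^2-\langle y,My\rangle,$$
where $W^{\pm1}$ are filters and $Z$, $M=M^\dagger$ have bounded rational symbols. Minimizing over $v\in\ell_2^+$ yields
$$\|P_-Zy\|^2\le\langle y,My\rangle\qquad(y\in\ell_2^+).$$
By shift invariance, $M\succeq0$. Factor $M+\delta I=V^\dagger V$ with $V^{\pm1}$ filters. Then $\|P_-ZV^{-1}|_{\ell_2^+}\|<1$, so $\|ZV^{-1}+J\|\le1$ for some filter $J$. For $Q=W^{-1}JV$,
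$$\Phi^\sharp(y,Qy)\le\|Vy\|^2-\langle y,My\rangle=\delta\|y\|^2 .$$
This proves (i). ∎

The next lemma takes the place of convexity of the range. Write $\mathcal W_a$ for the finitely supported signals in $\ell_2^+$ with $\|\cdot\|_\infty\le a$.

**Lemma 2.** *Let $F$ be any form, let $K$ be a closed convex cone containing all $F(0,0,v)$, and let $\varepsilon>0$. Let $\kappa$ have finite gain at amplitude $a$, and put*
$$R=\bigcup_{w\in\mathcal W_a}\Big[F(w,\kappa(y))-K+B\big(\varepsilon E_0(y,\kappa(y))\big)\Big].$$
*Then, for every normal $\lambda$ of $R^\infty$, the form $\Psi=\langle\lambda,F\rangle+\varepsilon E_0$ satisfies (i) of Lemma 1.*

*Proof.* Since $R^\infty-K\subset R^\infty$, we have $\langle\lambda,k\rangle\ge0$ on $K$. Thus Lemma 1 applies. Suppose its alternative (ii) holds, scaled so that $\|w^0\|_\infty\le a$.

First we show that there is a constant $C$ such that, for every $v\in\ell_2^+$, the set
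$$\Gamma(v)=F(w^0,v)-K+B(\varepsilon E_0(y^0,v))$$
contains a vector $q$ with
$$|q|\le C,\qquad\langle\lambda,q\rangle\ge\mu. \tag{6}$$
The difference $F(w^0,v)-F(0,0,v)$ is $O(1+\|v\|)$, while the radius of the ball is at least $\varepsilon\|v\|^2$. Hence $q=\mu\lambda$ belongs to $\Gamma(v)$ once $\|v\|$ exceeds a fixed threshold. Below that threshold, take $q=F(w^0,v)+\varepsilon E_0(y^0,v)\lambda$.

Now let $r\in R$ arise from $w$, and let $v=\kappa(y)$. For large $k$ the disturbance $w+T_kw^0$ belongs to $\mathcal W_a$. By causality, the response to it is $1_{t<k}v+T_kv_k$ with $v_k\in\ell_2^+$. By finite gain, the $v_k$ are bounded in $\ell_2$. Choose $q_k\in\Gamma(v_k)$ satisfying (6). Since $1_{t<k}v\to v$, applying (1) to $F$ and $E_0$ gives $\operatorname{dist}(r+q_k,R)\to0$. Passing to a subsequence, we conclude that
$$\text{for each }r\in R\text{ there is }q\text{ satisfying (6) with }r+q\in\overline R. \tag{7}$$

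Let $s$ be nearest in $R^\infty$ to $b=s+\rho\lambda$. After halving $\rho$, it is the only nearest point. Choose $\gamma_j\downarrow0$ with $\operatorname{dist}(s,\gamma_jR)\to0$, and then $r_j\in R$ with
$$d_j:=|b/\gamma_j-r_j|\le\operatorname{dist}(b/\gamma_j,R)+1/j .$$
The sequence $\gamma_jr_j$ is bounded, and its limit points lie in $R^\infty$ within distance $\rho$ of $b$. Hence it converges to $s$. It follows that $d_j\to\infty$ and $(b/\gamma_j-r_j)/d_j\to\lambda$.

Apply (7) at $r_j$. For large $j$,
$$\operatorname{dist}(b/\gamma_j,R)^2\le d_j^2-2d_j(\mu-o(1))+C^2\le(d_j-\mu/2)^2 .$$
This contradicts the choice of $r_j$. ∎

The third lemma reduces the verification of a switched controller to finitely many conditions. For forms (3) satisfying (B1), put
$$k_\xi=F(0,0,p_\xi),\qquad \mathcal R_\xi=\overline{\{F^\sharp(y,Q_\xi y):\|y\|=1\}}.$$

**Lemma 3.** *Assume (B1). Let $\theta>0$, $\delta=\varepsilon/8$ and $h=\delta\theta/(2+2\theta)$. Let $X\subset\mathbb R^{N+1}$ be a finite set containing $0$, with filters $Q_\xi$ and pulses $p_\xi$. Suppose that for all $\xi\in X$, $f\in\mathcal R_\xi$ and $0\le t\le\theta$:*

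*(I) the point $(\xi+k_\xi+\theta f)/(1+\theta)$ is within distance $h$ of $X$;*

*(II) if $\langle\tau_i,g\rangle\le(\xi+k_\xi+tf)_i-2\delta$ for all $i\ge1$, then $g\in\mathcal G$.*

*Then (C) holds with these modes.*

*Proof.* Use (2) with $\xi_0=0$. At the end of epoch $n$ compute
$$f_n=F^\sharp(y_n,Q_{\xi_n}y_n)/\|y_n\|^2,$$
and let $\xi_{n+1}$ be a point of $X$ nearest to $(\xi_n+k_{\xi_n}+\theta f_n)/(1+\theta)$.

Fix an amplitude $a$. All estimates below are uniform over $w\in\ell_2^+$ with $\|w\|_\infty\le a$. Let $m$ be the index of the last epoch, which never ends. Then $L_m\le1+\|y\|^2$. For $n<m$ we have $\|y_n\|^2=\theta L_n+O(1)$, and the length of the epoch is at least a positive constant times $L_n$.

Consider
$$S=\sum_{n\le m}\Big(F^\sharp(y_n,Q_{\xi_n}y_n)+L_nk_{\xi_n}\Big).$$
By (I), the $n$th term with $n<m$ differs from $L_{n+1}\xi_{n+1}-L_n\xi_n$ by at most $hL_{n+1}+O(1)$. Also $h\sum_{n\le m}L_n\le\delta L_m/2$. Hence, for some $t\in[0,\theta]$ and $f\in\mathcal R_{\xi_m}$,
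$$|S-L_m(\xi_m+k_{\xi_m}+tf)|\le\delta L_m/2+O(m). \tag{8}$$

Put $v'=\sum_nQ_{\xi_n}y_n$. The impulse responses of the filters have a common exponential bound, so $\|v'\|_\infty=O(1)$ and $\|v'\|=O(\|y\|)$. The norms of the pulses in (2) sum to $O(\sqrt{L_m})$. Thus the controller has finite gain.

Three kinds of cross terms separate $S$ from the true values of the forms. They are bounded using exponential decay of the kernels, at some rate $\rho<1$.

- The cross term in $F^\sharp$ of two epochs is $O(1)$. Indeed, it is a bilinear expression in two bounded signals supported on opposite sides of one instant.
- The cross term in $F$ of a pulse and the bounded signal $(y,\eta,v')$ is $O(\sqrt{L_m})$.
- The cross term in $F$ of pulses $n<n'$ is $O(L_{n'}\rho^{\,t_{n'}-t_n})$. This is $O(1)$ by the lower bound on the length of epoch $n'-1$.

Their total is $O\big((m+1)^2+(m+1)\sqrt{L_m}\big)$, which is $o(\|w\|^2)$ as $\|w\|\to\infty$. Since $F_i(y,\eta,v')\le F_i^\sharp(y,v')$, we obtain
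$$F_i(w,v)\le S_i+o(\|w\|^2).$$
Together with (3), (8) and $\delta=\varepsilon/8$, this gives, for large $\|w\|$ and all $i\ge1$,
$$\langle\tau_i,G(w,v)\rangle\le L_m\big[(\xi_m+k_{\xi_m}+tf)_i-2\delta\big]-\tfrac\varepsilon2\|w\|^2 .$$
By (II), $(G(w,v)+e)/L_m\in\mathcal G$ whenever $|\tau_i||e|\le\varepsilon\|w\|^2/2$ for all $i$. Since $\mathcal G$ is a cone, it is enforced. ∎

*Proof of Theorem 1.* Clearly (C) implies (A).

**(A) implies (B).** Let $\kappa$ be as in Definition 1 and write $v=\kappa(y)$. For $\|w\|\ge1$ we have $E\le(1+2c_1)\|w\|^2$, and for bounded $\|w\|$ both $G$ and $E$ are bounded. Hence there are $\varepsilon\in(0,1]$ and $\beta_1$ such that
$$\operatorname{dist}(G(w,v)+e,\mathcal G)\le\beta_1\qquad\big(w\in\mathcal W_a,\ |e|\le3\varepsilon E(w,v)\big). \tag{9}$$

*Step 1: the values compatible with a measurement.* For $y\in\mathcal W_a$, let $\mathcal C(y)$ be the closure of the set of points $G(y,\eta,v)+e$ occurring in (9).

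This set is convex. Given $\eta',\eta''\in\mathcal W_a$, put $\eta_\pm=(\eta'\pm\eta'')/2$. For large $k$ the signal $\eta_++T_k\eta_-$ belongs to $\mathcal W_a$, and using it does not change $v$. By (1) and the parallelogram identity, its values of $G$ and $E$ tend to the averages of those for $\eta'$ and $\eta''$. So $\mathcal C(y)$ is closed and midpoint convex.

On unit vectors, the support function of $\mathcal C(y)$ is
$$\sigma_y(\tau)=\sup_{\eta\in\mathcal W_a}\big[\langle\tau,G\rangle+3\varepsilon E\big](y,\eta,v).$$
It is infinite outside the set
$$\Theta=\{\tau:\ |\tau|=1,\ \ \langle\tau,G(0,\eta,0)\rangle+3\varepsilon\|\eta\|^2\le0\ \text{ for all }\eta\}.$$
To see this, take a violating $\eta\in\mathcal W_a$ and repeat it at widely separated times.

*Step 2: the forms.* Let $|G|\le C_GE$ with $C_G>0$. Take a cubic grid in $Y$ with cells of diameter at most $\varepsilon/C_G$. Let $\tau_1,\dots,\tau_N$ be the vertices of the cells meeting $\Theta$, with $N=0$ if $\Theta$ is empty. Define (3) with $c=2c_1+1$. If $\tau_i$ is a vertex of a cell containing $\tau\in\Theta$, then
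$$F_i+\varepsilon E\le\langle\tau,G\rangle+3\varepsilon E. \tag{10}$$
Setting $y=0$ and $v=0$ gives (B1).

*Step 3: the cone.* Give each component its own hidden signal:
$$\mathbf F(y,\eta_1,\dots,\eta_N,v)=\big(F_0(y,v),F_1(y,\eta_1,v),\dots,F_N(y,\eta_N,v)\big).$$
Let $R_0$ be the union of the balls $\mathbf F+B(\varepsilon E_0)$ over all $y,\eta_1,\dots,\eta_N\in\mathcal W_a$, with $v=\kappa(y)$. Put $\mathcal S=R_0^\infty$. The choice of $c$ gives $r_0\le2c_1$ on $R_0$, so $s_0\le0$ on $\mathcal S$.

To check (B2), let $s=\lim\gamma_jr^j$, where $r^j\in R_0$ arises from the measurement $y^j$. Suppose $\langle\tau_i,g\rangle\le s_i$ for all $i\ge1$. Each $\tau\in\Theta$ is a convex combination of the vertices $\tau_i$ of its cell. For those vertices, (10) gives $r^j_i\le\sigma_{y^j}(\tau)$. Therefore
$$\langle\tau,g\rangle\le\gamma_j\sigma_{y^j}(\tau)+|s-\gamma_jr^j|.$$
This holds trivially for unit $\tau\notin\Theta$. By convexity, $g$ is within distance $|s-\gamma_jr^j|$ of $\gamma_j\mathcal C(y^j)$. Now (9) yields
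$$\operatorname{dist}(g,\mathcal G)\le\gamma_j\beta_1+|s-\gamma_jr^j|\to0,$$
so $g\in\mathcal G$.

*Step 4: the normals.* Suppose $\gamma_j(r^j-k^j)$ converges, with $r^j\in R_0$ and $k^j\in K$. The bounds $r^j_0\le2c_1$ and $|k^j|\le Ck^j_0$ show that $\gamma_jk^j$ is bounded. Hence $(R_0-K)^\infty=\mathcal S-K$.

Apply Lemma 2 to $\mathbf F$. For each normal $\lambda$ of $\mathcal S-K$ and each $\delta'>0$, some filter $Q$ satisfies
$$\langle\lambda,\mathbf F\rangle+\varepsilon E_0\le\delta'\Big(\|y\|^2+\sum_i\|\eta_i\|^2\Big)\quad\text{when }v=Qy .$$
Take for $\eta_i$ the maximizer defining $F_i^\sharp(y,v)$. The right side is then at most $\delta'CE_0$, with $C$ independent of $Q$. Choosing $\delta'=\varepsilon/(2C)$ gives (B3) with $\alpha=\varepsilon/2$.

**(B) implies (C).** We construct the data of Lemma 3. Choose $C_0$ with $|F^\sharp|\le C_0E_0$ and $|k|\le C_0k_0$ on $K$. Take a finite $(\alpha/C_0)$-net in the set of normals of $\mathcal S-K$, and the filters that (B3) provides for it. For every normal $\lambda$, one filter of this finite bank satisfies
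$$\langle\lambda,F^\sharp(y,Qy)\rangle\le0\quad\text{for all }y. \tag{11}$$
Let $|F^\sharp(y,Qy)|\le C_1\|y\|^2$ throughout the bank, with $C_1>0$. Put $\delta=\varepsilon/8$ and $\theta=\min\{1,\delta^2/(2C_1^2)\}$, and define $h$ as in Lemma 3.

The convex set
$$\Omega=\{z\in\mathbb R^{N+1}:|z|\le C_0(z_0+c+1)\}$$
contains $0$ and all values $F^\sharp(y,v)$ with $\|y\|=1$. It also satisfies $\Omega+K\subset\Omega$. Take a lattice with covering radius at most $h$. Let $X$ consist of the lattice points within distance $\delta$ of both $\mathcal S$ and $\Omega$. Then $0\in X$, and $X$ is finite because $s_0\le0$ on $\mathcal S$.

For $\xi\in X$, choose a nearest point of $\mathcal S-K$ and write
$$\xi=s-k+d\lambda,\qquad s\in\mathcal S,\quad k\in K,\quad0\le d\le\delta.$$
Here $\lambda$ is a normal, chosen arbitrarily if $d=0$. Let $Q_\xi$ satisfy (11), and choose a pulse with $|k_\xi-k|\le\delta\theta/4$. For $f\in\mathcal R_\xi$ and $0\le t\le\theta$,
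$$|\xi+k_\xi+tf-s|\le\sqrt{\delta^2+C_1^2\theta^2}+\delta\theta/4\le\delta(1+\theta/2). \tag{12}$$
The right side is at most $2\delta$, so (B2) gives (II).

By (12), the point $(\xi+k_\xi+\theta f)/(1+\theta)$ is within $\delta-h$ of the cone $\mathcal S$. By the properties of $\Omega$, it is within $\delta/(1+\theta)\le\delta-h$ of $\Omega$. A nearest lattice point therefore belongs to $X$. This is (I), and Lemma 3 gives (C).

**Removal of the pulses.** Assume (4), and let $\langle\tau_i,g\rangle\le s_i-k_i$ for $i\ge1$, with $s\in\mathcal S$ and $k\in K$. Write $k=\lim F(0,0,v_j)$. The $v_j$ are bounded, so we may assume $G(0,0,v_j)\to g'$. Then $\langle\tau_i,g+g'\rangle\le s_i$. Hence $g+g'\in\mathcal G$, and $g\in\mathcal G$ by (4) and closedness.

Thus (B) remains true with $\mathcal S-K$ in place of $\mathcal S$. With that choice, the construction above allows $k=0$ and $p_\xi=0$. ∎

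For a controller of finite gain at amplitude $1$, let $\mathcal N(\kappa)$ be the set of limit points of $G(w,\kappa(y))/\|w\|^2$ as $\|w\|\to\infty$ with $\|w\|_\infty\le1$. For a linear controller, this is the closed joint numerical range of the forms.

**Corollary 1.** *For every such $\kappa$ and every $\delta>0$, there is a switched controller $\kappa'$ with $\mathcal N(\kappa')\subset\mathcal N(\kappa)+B(\delta)$.*

*Proof.* The set $\mathcal N(\kappa)$ is compact. For the form $(G,\|w\|^2)$, the controller $\kappa$ enforces the closed cone of nonnegative multiples of points of $(\mathcal N(\kappa)+B(\delta))\times\{1\}$. Apply Theorem 1. ∎

**Corollary 2.** *Let the symbols of $G$ have rational coefficients, and let $\mathcal G$ be semialgebraic over $\mathbb Q$. There is an algorithm that halts if and only if (A) holds, and then returns a switched controller enforcing $\mathcal G$.*

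*Proof.* By the proof of Theorem 1, (A) holds if and only if data as in Lemma 3 exist. Bound $N$, the number of modes, the degrees of the filters and the lengths of the pulses by an integer $n$.

By Parseval's identity and (1), $\mathcal R_\xi$ is the convex hull of the values of its symbol on complex unit vectors at points of the unit circle. By Carathéodory's theorem it is semialgebraic, uniformly in the parameters. The vectors $k_\xi$ are polynomial in the parameters, with computable algebraic coefficients. Hence stability of the filters, (B1), (I) and (II) form a first-order formula over the reals.

Tarski's algorithm decides whether this formula has a solution, and finds one if so. Run it for $n=1,2,\dots$. ∎

## 3 Constrained dissipativity

Consider the plant
$$x(t+1)=Ax(t)+B_1d(t)+B_2u(t),\qquad z(t)=Cx(t)+Dd(t),\qquad x(0)=0, \tag{13}$$
with disturbance $d$, control $u$ and measurement $z$. Assume that $(A,B_2)$ is stabilizable, $(C,A)$ is detectable, and the matrices
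$$D,\qquad\begin{bmatrix}A-sI&B_1\\ C&D\end{bmatrix}\quad(s\in\mathbb C,\ |s|\ge1)$$
have full row rank. The rank condition holds, for example, when $(A,B_1)$ is stabilizable and every measurement has its own noise that does not enter the state equation.

Let $G_j$ and $H_j$, $j=1,\dots,m$, be sums over $t\ge0$ of homogeneous quadratic functions of $(x(t),d(t),u(t))$ with values in symmetric matrices. The $G_j$ are constraints and the $H_j$ are supplies. The discrete counterpart of the slowness constraint of [2, 3] is $G_j\succeq0$ with
$$G_j=\varpi^2\sum_tx(t)x(t)^{\mathsf T}-\sum_t\big(x(t+1)-x(t)\big)\big(x(t+1)-x(t)\big)^{\mathsf T}.$$

Call the closed loop *strictly constrained dissipative* if there are $\varepsilon,\beta,c>0$ with the following property. Every $d\in\ell_2^+$ with $\|d\|_\infty\le1$ gives $\|x\|^2+\|u\|^2\le c(1+\|d\|^2)$ and, when $\|d\|^2\ge\beta$,
$$G_j\succeq-\varepsilon\|d\|^2I\ \Longrightarrow\ H_j\preceq-\varepsilon\|d\|^2I,\qquad j=1,\dots,m. \tag{14}$$

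Choose $J$ and $L$ so that $A+B_2J$ and $A+LC$ are Schur stable, and put
$$\hat x(t+1)=A\hat x+B_2u-Ly,\qquad y=z-C\hat x,\qquad u=J\hat x+v,\qquad\hat x(0)=0. \tag{15}$$
Causal maps $z\mapsto u$ correspond bijectively to causal maps $y\mapsto v$. The estimation error does not depend on $v$, so $y=U_1d$ for a filter $U_1$.

By the rank condition, $U_1$ has full row rank for $|s|\ge1$, including infinity. The Smith form over the ring of scalar filters [15] then provides $U_2$ such that $U=\begin{bmatrix}U_1\\U_2\end{bmatrix}$ and $U^{-1}$ are filters. Put $w=(y,\eta)=Ud$. Then $x,d,u$ are outputs of filters driven by $(w,v)$, so $G=(G_j,H_j)_{j\le m}$ is a form.

**Theorem 2.** *The following statements are equivalent.*

*(i) Some causal output feedback makes (13) strictly constrained dissipative.*

*(ii) Statement (B) holds for $G$ and the cone*
$$\mathcal G=\{(g_j,h_j)_{j\le m}:\ \text{for each }j,\ \lambda_{\min}(g_j)\le0\ \text{ or }\ h_j\preceq0\}.$$

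*(iii) The observer (15), together with a switched controller $y\mapsto v$, makes (13) strictly constrained dissipative.*

*No pulses are needed if all $G_j$ and $H_j$ are positive semidefinite on the square summable solutions with $d=0$.*

*Proof.* The norms of $d$ and $w$ are comparable, both in $\ell_2$ and in $\ell_\infty$. Finite gain of $d\mapsto(x,u)$ corresponds to finite gain of $y\mapsto v$. For one direction, use the filters above. For the other, take $\eta=0$ in $v=u-Jx+J(x-\hat x)$.

Condition (14) puts a ball of radius proportional to $\|d\|^2$ about $G$ inside $\mathcal G$. Conversely, such an inclusion gives (14), on adding small multiples of $\|d\|^2I$ to $G_j$ and $H_j$. Thus (i) implies (A), and (C) implies (iii), which implies (i). The last hypothesis implies (4). Theorem 1 completes the proof. ∎

For a fixed linear closed loop and a scalar supply, the conic S-procedure certifies each implication (14) by constant multipliers. We now show that the varying multipliers in (B) cannot be replaced by constant ones.

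Let $y$ and $v$ be scalar, with no hidden signal. Measure slowness by
$$\nu(y)=\|y-T_1y\|^2/\|y\|^2\in[0,4].$$
Consider the following three constrained dissipativity requirements, understood in the strict sense of (14):
$$\nu\le1\Rightarrow\langle y,v\rangle>0,\qquad\nu\ge3\Rightarrow\langle y,v\rangle>0,\qquad\tfrac32\le\nu\le\tfrac52\Rightarrow\langle y,v\rangle<0. \tag{16}$$

**Theorem 3.** *For every continuous $\varphi:[0,4]\to\mathbb R$ and every $\delta>0$, some switched controller without pulses satisfies*
$$\big|\langle y,v\rangle-\varphi(\nu(y))\|y\|^2\big|\le\delta\|y\|^2$$
*whenever $\|y\|_\infty\le1$ and $\|y\|$ is large. In particular, (16) can be achieved.*

*However, no causal controller meeting the first two requirements in (16) admits constants $\sigma_1,\sigma_2\ge0$ and $\beta$ with*
$$\langle y,v\rangle+\Big[\sigma_1\big(\nu-\tfrac32\big)+\sigma_2\big(\tfrac52-\nu\big)\Big]\|y\|^2\le\beta\qquad(0\ne y\in\mathcal W_1). \tag{17}$$

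*Proof.* We may take $\varphi$ to be a polynomial. Let the modes form a grid of spacing at most $\theta^2$ in $[0,4]$, and put
$$Q_\xi=\varphi(\xi)+\varphi'(\xi)(2-\xi-2T_1).$$
Then
$$\langle y,Q_\xi y\rangle=\big[\varphi(\xi)+\varphi'(\xi)(\nu(y)-\xi)\big]\|y\|^2.$$
Let $\xi_{n+1}$ be a mode nearest to $(\xi_n+\theta\nu(y_n))/(1+\theta)$. For each completed epoch, Taylor's formula gives
$$\langle y_n,Q_{\xi_n}y_n\rangle=L_{n+1}\varphi(\xi_{n+1})-L_n\varphi(\xi_n)+O(\theta^2L_n)+O(1),$$
$$\nu(y_n)\|y_n\|^2=L_{n+1}\xi_{n+1}-L_n\xi_n+O(\theta^2L_n)+O(1),$$
with constants independent of $\theta$.

Sum these relations, estimating the cross terms as in Lemma 3. The last epoch carries a fraction $O(\theta)$ of the energy. If $\xi$ is its mode, then as $\|y\|\to\infty$,
$$\langle y,v\rangle/\|y\|^2=\varphi(\xi)+O(\theta)+o(1),\qquad\nu(y)=\xi+O(\theta)+o(1).$$
A small $\theta$ proves the first claim. The choice $\varphi(\nu)=(\nu-2)^2-\frac12$ and $\delta=\frac18$ gives (16).

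For the last claim, apply (17) to long pieces of $y(t)=1$ and of $y(t)=(-1)^t$. For these signals $\nu$ tends to $0$ and to $4$ respectively, and $\langle y,v\rangle\ge\varepsilon\|y\|^2$. Hence
$$\varepsilon\le\tfrac32\sigma_1-\tfrac52\sigma_2,\qquad\varepsilon\le\tfrac32\sigma_2-\tfrac52\sigma_1 .$$
Adding gives $2\varepsilon\le-\sigma_1-\sigma_2$, which is impossible. ∎

*Remark 1.* A logarithmic number of switches is necessary. Every filter $Q$ fails (16) on one of three signals:

- on $1$, if $Q(1)\le0$;
- on $(-1)^t$, if $Q(-1)\le0$;
- on their average, otherwise.

Suppose a controller with a finite bank meets (16), with any rule for ending epochs. At the start of an epoch, after input energy $e\ge1$, apply the signal on which the current filter fails. Let $e'$ be the new energy. By finite gain, the earlier signals and pulses change the forms by $O(e+\sqrt{ee'})$. The epoch must therefore end before $e'/e$ exceeds a constant.

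*Remark 2.* Without (4), pulses may be necessary. Let $y$ have two components and $v$ one, and require $\|v\|^2\ge\|y\|^2$. The controller $v(t)=2|y(t)|$ enforces this. Against (2) without pulses, feed in each epoch a constant unit vector annihilated by the current $Q_\xi(1)$. Then $\|v\|=O(\log\|y\|)$.

## 4 Conclusions

Feedback with memory destroys the convexity on which the conic S-procedure rests, and constant multipliers then cease to be lossless. A weaker property survives: every normal of the asymptotic range in Lemma 2 is a multiplier for which a linear design problem is solvable. This property determines exactly which quadratic specifications feedback can meet. It also shows that a finite bank of filters and pulses, scheduled by a finite automaton from running quadratic sums, can do whatever any causal controller of finite gain can do for such specifications.

The results concern discrete time and specifications imposed with a margin on bounded disturbances of large energy. They give no useful bound on the number of modes, and the search in Corollary 2 does not terminate on infeasible problems.

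## References

1. T. Iwasaki, S. Hara. Generalized KYP lemma: unified frequency domain inequalities with design applications. *IEEE Trans. Automat. Control* 50 (2005).
2. T. Iwasaki, S. Hara, A. L. Fradkov. Time domain interpretations of frequency domain inequalities on (semi)finite ranges. *Systems Control Lett.* 54 (2005).
3. A. L. Fradkov. Conic S-procedure and constrained dissipativity. arXiv:math/0509718.
4. A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3 (1993).
5. V. A. Yakubovich. Nonconvex optimization problem: the infinite-horizon linear-quadratic control problem with quadratic constraints. *Systems Control Lett.* 19 (1992).
6. T. Iwasaki, S. Hara. Feedback control synthesis of multiple frequency domain specifications via generalized KYP lemma. *Int. J. Robust Nonlinear Control* 17 (2007).
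7. P. P. Khargonekar, K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Systems Control Lett.* 6 (1986).
8. A. V. Savkin, I. R. Petersen. Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. *IEEE Trans. Automat. Control* 40 (1995). See also I. R. Petersen, V. A. Ugrinovskii, A. V. Savkin, *Robust Control Design Using $H^\infty$ Methods*, Springer, 2000.
9. A. Rantzer. Minimax adaptive control for a finite set of linear systems. arXiv:2011.10814. O. Kjellqvist, A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115.
10. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6 (1956).
11. T.-F. Hou. Approachability in a two-person game. *Ann. Math. Statist.* 42 (1971). X. Spinat. A necessary and sufficient condition for approachability. *Math. Oper. Res.* 27 (2002).
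12. N. Shimkin, A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control* 38 (1993).
13. S. Mannor, V. Perchet, G. Stoltz. Robust approachability and regret minimization in games with partial monitoring, arXiv:1105.4995; A primal condition for approachability with partial monitoring, arXiv:1305.5399. V. Perchet, M. Quincampoix. On a unified framework for approachability with full or partial monitoring. *Math. Oper. Res.* 40 (2015).
14. K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control.* Prentice Hall, 1996.
15. M. Vidyasagar. *Control System Synthesis: A Factorization Approach.* MIT Press, 1985.
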